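# Instance-optimal sequential testing of collision probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busa-Fekete and Syed gave a sequential test that detects a gap of $\varepsilon$ between the collision probability of a distribution and a given value using $\tilde O(1/\varepsilon^2)$ samples. We determine how far this can be improved on each individual distribution. Let $n^*$ be the number of samples needed by a test that is told the distribution up to relabeling. We construct a single test that is told nothing and stops after $O(n^*\log\log n^*)$ samples, and we show that the factor $\log\log n^*$ cannot be reduced. Testing by first estimating the collision probability can cost $\tilde\Theta((n^*)^{3/2})$ samples, even with an instance-optimal estimator.

## 1 INTRODUCTION

The collision probability of a discrete distribution $p$ is $C(p)=\sum_x p_x^2$. A sequential test of the hypothesis $C(p)=c_0$ observes samples until it has enough evidence to reject. Busa-Fekete and Syed (2025) gave a test with error probability $\delta$ that stops after $O(\varepsilon^{-2}\log\log\frac1\varepsilon\log\frac1\delta)$ samples, where $\varepsilon=|C(p)-c_0|$ is unknown. This is nearly optimal for the hardest distribution with a given gap.

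For other distributions the gap can be a poor guide. Consider a fair $k$-sided die whose number of sides is unknown to the test. The values $c_0=1/(k-1)$ and $c_0=1/(k+1)$ both have $\varepsilon\approx k^{-2}$, so the bound above is about $k^4$ for each. We will see that ruling out the first value takes $\Theta(k^{3/2})$ rolls, while ruling out the second takes $\Theta(k\log k)$. The best tests for these two instances are quite different. We ask whether one test can match the best test on every instance.

### 1.1 Our contributions

Let $n^*$ be the sample size needed when $p$ is known up to relabeling (see Section 3).

**Instance-optimal testing:** We give a test that, for every $p$ and every $c_0\ne C(p)$, stops after $O(n^*(\log\log n^*+\log\frac1\delta))$ samples. The constant is absolute, and the support size is unrestricted.

**Lower bound:** For every $c_0$, every test needs $\Omega(n^*\log\log n^*)$ samples on some instances with arbitrarily large $n^*$.

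**Separation from estimation:** The instance-optimal cost of estimating $C(p)$ to within $\varepsilon$ is $O((n^*)^{3/2})$, and the die shows that the exponent $3/2$ is attained.

All proofs are in the supplementary material.

## 2 RELATED WORK

Following Batu and Canonne (2017), Adar (2026) determined the cost of *estimating* $C(p)$ for each $p$. His lower bounds distinguish $p$ from distributions whose collision probability differs in either direction. In testing, the direction is prescribed by $c_0$, and this changes the answer.

Comparison with a test that knows the distribution up to relabeling goes back to work on closeness testing by Acharya et al. (2011, 2012), where a polynomial overhead is unavoidable. Blanc, Canonne and Waingarten (2025) obtained a polylogarithmic overhead for sequentially testing uniformity on a known domain. They asked which broader symmetric properties admit such tests.

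We use several existing ideas:

- the doubling scheme, as in Daskalakis and Kawase (2017);
- the selection rule of Benjamini and Hochberg (1995);
- fitting a Poisson mixture to observed counts, as in Valiant and Valiant (2011);
- confidence intervals spanned by independent estimates (Kuchibhotla et al., 2024);
- a bound on permutation mixtures due to Han and Niles-Weed (2024).

The pairing and tilting perturbations in Proposition 1 are variants of those of Paninski (2008) and Adar (2026). Theorem 2 adapts a classical result of Farrell (1964).

## 3 PRELIMINARIES

All distributions have finite support in $\mathbb N$, and no bound on its size is known. Fix $c_0\in(0,1)$ and $\delta\in(0,1/3]$. A distribution $q$ is *null* if $C(q)=c_0$. We write $L(n)=\log\log(n+20)$.

A **sequential test** is a possibly randomized stopping time $N$, at which the null hypothesis is rejected. It has *level* $\delta$ if $\Pr_q[N<\infty]\le\delta$ for every null $q$.

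The *pattern* of $n$ samples is the partition of $\{1,\dots,n\}$ recording which samples are equal. Let $d_n(p,q)$ be the total variation distance between the laws of the pattern under $p$ and $q$. For $C(p)\neq c_0$, the **instance complexity** is
$$n^*=n^*(p,c_0)=\min\{n:\ d_n(p,q)\ge 1/3\text{ for every null }q\}.$$
This benchmark even allows a different test for each pair $p,q$. It is a lower bound for all tests in the following sense.

**Observation.** *If a test of level $1/3$ stops within $n$ samples with probability at least $2/3$ under every relabeling of $p$, then $n\ge n^*$.*

To see this, fix a null $q$ and apply a uniformly random permutation to a finite set containing both supports. The permuted sample can be generated from its pattern by the same rule under $p$ and $q$. Running the test on it shows that $d_n(p,q)\ge1/3$.

We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=\sum_j(\sqrt{P(j)}-\sqrt{Q(j)})^2$. To *draw counts at rate $t$* is to draw $\mathrm{Poi}(t)$ fresh samples and count each label. The counts are independent $\mathrm{Poi}(tp_x)$ variables.

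## 4 SEQUENTIAL TESTING

Our test runs in rounds, and round $n$ competes with tests that use about $n$ samples. Let $\lambda_x=np_x$ and $\mu=nc_0$. Then
$$n^2(C(p)-c_0)=n\mu+\sum_x(\lambda_x^2-2\mu\lambda_x).$$
If we estimate the right side by counting collisions, label $x$ contributes variance of order $\lambda_x(\lambda_x-\mu)^2+\lambda_x^2$. No test can avoid the first term. The second term can sometimes be avoided, and it dominates for labels with $\lambda_x$ close to $\mu$.

Algorithm 1 therefore sets aside a set $A$ of such labels and counts collisions only outside $A$. Inside $A$, it estimates the law of the count of a randomly chosen label. It then asks whether any assignment of masses to $A$ agrees with both measurements and with the null hypothesis.

In the algorithm, $r,\eta,\kappa,T,\ell_0$ are absolute constants, chosen in Section A.6. In round $n$ we set
$$\ell=\ell_0\left(L(n)+\log\tfrac1\delta\right),\quad K=\frac{16\ell}{\kappa^2},\quad \beta=\frac{e^{\ell/4}}{c_0},\quad z=\frac{20(1+\mu)}T,\quad h(u)=\frac{|\sqrt u-\sqrt\mu|}{\kappa}.$$
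A nonnegative vector $(\lambda'_x)_{x\in A}$ is *flat* if
$$\sum_{x\in A}e^{\ell h(\lambda'_x)^2}\le|A|\,e^{\ell/2}.$$
Its mixture is $P_{\lambda'}=|A|^{-1}\sum_{x\in A}\mathrm{Poi}(\lambda'_x)$.

**Algorithm 1: Instance-optimal sequential test.** For $n=2,4,8,\dots$:

1. **Select.** If $\mu<1$, let $A=\emptyset$. Otherwise:
   - Draw counts $M_x$ at rate $Kn$. Call $x$ a *candidate* if $M_x\ge K\mu/4$.
   - Let $w_x=\exp(4\ell h(M_x/K)^2)$, and sort the candidates' weights as $w_{(1)}\ge w_{(2)}\ge\cdots$.
   - Discard the first $j^*$ candidates, where $j^*$ is the largest $j$ with $w_{(j)}\ge\beta/j$, or $0$ if there is none.
   - Let $A_0$ be the remaining candidates. Let $A=A_0$ if $|A_0|\ge1/(4c_0)$, and $A=\emptyset$ otherwise.
2. **Vote.** Repeat $\lceil\ell\rceil$ times:
   - Draw $r$ count vectors $Y^1,\dots,Y^r$, each at rate $Tn$. Let
   $$B_t=\sum_{x\notin A}\left(\frac{Y^t_x(Y^t_x-1)}{T^2}-\frac{2\mu Y^t_x}{T}\right),\qquad\mathcal I=\left[\min_tB_t-z,\ \max_tB_t+z\right].$$
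   - Let $\hat P=|A|^{-1}\sum_{x\in A}\mathrm{Bin}(Y^1_x,1/T)$, a mixture of binomial laws.
   - A *witness* is a flat vector $(\lambda'_x)_{x\in A}$ satisfying
   $$|A|\,H^2(\hat P,P_{\lambda'})\le\eta^2\qquad\text{and}\qquad-n\mu-\sum_{x\in A}(\lambda_x'^2-2\mu\lambda'_x)\in\mathcal I.$$
   If $A=\emptyset$, only the last condition applies. Vote to reject if there is no witness.
3. **Decide.** Stop and reject if more than half of the votes are to reject.

**Theorem 1.** *Algorithm 1 has level $\delta$. If $C(p)\ne c_0$, it stops after*
$$O\left(n^*\left(L(n^*)+\log\tfrac1\delta\right)\right)$$
*samples, both in expectation and with probability at least $1-\delta$. The implied constant is absolute.*

The proof does not need a formula for $n^*$. It shows that a witness can be turned into a null distribution that is hard to tell apart from $p$. This is impossible once $n\ge20n^*$.

### 4.1 Lower bound

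The iterated logarithm in Theorem 1 is necessary.

**Theorem 2.** *There is an absolute constant $a>0$ such that, for every $c_0\in(0,1)$ and every test of level $1/3$, there are distributions $p$ with arbitrarily large $n^*$ for which*
$$\Pr_p[N>a\,n^*L(n^*)]\ge1/3.$$

### 4.2 Reduction to estimation

One could instead estimate $C(p)$ accurately enough to separate it from $c_0$. Define
$$\varepsilon=|C(p)-c_0|,\qquad V=\sum_xp_x(p_x-C(p))^2,\qquad \bar C=\max\{C(p),c_0\},$$
$$n_{\rm est}=\frac V{\varepsilon^2}+\frac{\sqrt{\bar C}}\varepsilon .$$
When $\varepsilon/C(p)$ is small, $n_{\rm est}$ is the instance-optimal cost of estimating $C(p)$ to within $\varepsilon$ (Adar, 2026). The next theorem determines how much this reduction can lose.

**Theorem 3.** *For all $p$ and $c_0\neq C(p)$, we have $n^*=O(n_{\rm est})$ and $n_{\rm est}=O((n^*)^{3/2})$. If $c_0>C(p)$, then $n^*=\Theta(n_{\rm est})$. If $p$ is uniform on $k\ge3$ labels, then*
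$$n^*\!\left(p,\tfrac1{k-1}\right)=\Theta(k^{3/2})\qquad\text{and}\qquad n^*\!\left(p,\tfrac1{k+1}\right)=\Theta(k\log k),$$
*while $n_{\rm est}=\Theta(k^{3/2})$ in both cases.*

### 4.3 Comparison to previous work

Since $n_{\rm est}\le2/\varepsilon^2$, Theorems 1 and 3 recover the guarantee of Busa-Fekete and Syed (2025). For the die with $c_0=1/(k+1)$ and constant $\delta$, the bounds compare as follows.

| Method | Samples |
|---|---|
| Busa-Fekete and Syed (2025) | $O(k^4\log\log k)$ |
| Optimal estimation with $\varepsilon$ known (Adar, 2026) | $\Theta(k^{3/2})$ |
| Algorithm 1 | $O(k\log k\log\log k)$ |
| Any test | $\Omega(k\log k)$ |

Theorem 1 answers the question of Blanc et al. (2025) for collision probability on an unrestricted domain, with the optimal overhead. Their null hypothesis is one known distribution, whereas ours contains distributions of unbounded support size.

## 5 CONCLUSIONS AND FUTURE WORK

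At constant confidence, the price of not knowing the distribution when sequentially testing collision probability is $\Theta(\log\log n^*)$. Our results concern sample complexity only, and we have not shown that the search for a witness can be done efficiently. It also remains open to obtain the best dependence on $\delta$ for each instance, and to compete with tests that know the support size.

# Supplementary material

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. Until $\eta,\kappa,T,\ell_0$ are fixed in Section A.6, the hidden constants do not depend on them. We assume that $\kappa\le1/2$ and that $\ell_0$ is sufficiently large. Facts (T1)–(T4) and Lemma 5 are in Section D.

## A Proof of Theorem 1

### A.1 Poisson sampling

For a nonzero, finitely supported vector $\lambda\ge0$, let $|\lambda|=\sum_x\lambda_x$ and $C(\lambda)=C(\lambda/|\lambda|)$. Draw independent $\mathrm{Poi}(\lambda_x)$ counts and keep only the multiset of nonzero values. Let $d(\lambda,\lambda')$ be the total variation distance between the laws of this multiset under $\lambda$ and $\lambda'$. By (T1), applied to the counts and to their total,
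$$d(np,nq)^2\le n\chi^2(q\|p),\tag{1}$$
$$\left(\sqrt{|\lambda|}-\sqrt{|\lambda'|}\right)^2\le4d(\lambda,\lambda')\qquad\text{if }d(\lambda,\lambda')\le\tfrac12.\tag{2}$$
Call $\lambda$ *$t$-separated* if $d(\lambda,\lambda')>t$ whenever $C(\lambda')=c_0$.

**Lemma 1.** *If $n\ge20n^*$, then $np$ is $1/4$-separated.*

*Proof.* Given the multiset of counts, order the points at random and output the pattern of the first $n^*$. Report failure if there are too few points. Conditional on success, the output is the pattern of $n^*$ samples from the normalized vector. Since $n^*\ge2$, Chebyshev's inequality bounds the failure probability under $np$ by $n/(0.95n)^2<1/12$. Hence $d(np,\lambda')>1/3-1/12$ whenever $C(\lambda')=c_0$. ∎

### A.2 A lower bound for each distribution

**Proposition 1.** *Let $n>0$ be real and let $\lambda=np$ be $1/8$-separated. Put $\mu=nc_0$, $\Delta=n^2\varepsilon$ and $W=\sum_x\lambda_x(\lambda_x-\mu)^2$. Then*
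$$\Delta^2\gtrsim1+\mu^2+W+n\mu e^{-4\mu}.$$
*If $c_0>C(p)$, then also $\Delta^2\gtrsim n\mu$.*

*Proof.* Write $C=C(p)$ and order the labels so that $p_1\ge p_2\ge\cdots$. A continuous path that starts at $\lambda$ and stays within distance $1/8$ of it never reaches collision probability $c_0$. So any progress toward $c_0$ along such a path is less than $\varepsilon$.

Let $q$ be null. Given a total of $j$ points, they are all distinct with probability at least $1-\binom j2\bar C$ under both $p$ and $q$. Hence $1/8<d(np,nq)\le n^2\bar C/2$, which gives
$$n^2\bar C>1/4\qquad\text{and}\qquad n>1/2.$$
We first show that one of the following holds:

- **(a)** $\varepsilon\gtrsim\sqrt{\bar C}/n$;
- **(b)** $c_0<C\le2c_0$, $nC>1$ and $\Delta\gtrsim nC(1+\sqrt n\,e^{-nC})$.

If $\varepsilon\ge\bar C/2$, then (a) holds. So in Steps 1 and 2 we assume that $C$ and $c_0$ are within a factor $2$ of each other, and therefore $n^2C>1/8$.

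**Step 1: the case $c_0>C$.** Let $q=(1-t)p+te_1$, where $e_1$ is the point mass at label $1$. Then
$$\chi^2(q\|p)=\frac{t^2(1-p_1)}{p_1},\qquad C(q)-C=2t(1-t)(p_1-C)+t^2(1-C)\ge t^2(1-p_1).$$
Choose $t$ with $C(q)=c_0$. By (1), $1/64<n\varepsilon/p_1$. This proves (a) if $p_1^2\ge C/4$.

Otherwise, form the pairs $(p_{2i-1},p_{2i})$, and call a pair *balanced* if $p_{2i}\ge p_{2i-1}/2>0$. The larger entries of successive unbalanced pairs decrease by factors of at least $2$. These pairs therefore contribute at most $\frac53p_1^2<C/2$ to $C$.

Write the intensities of the $i$th balanced pair as $\frac{\nu_i}2(1\pm\sqrt{u_i})$. Then $u_i\le1/9$ and $n^2C/2\le\sum_i\nu_i^2\le2n^2C$. Increase every $u_i$ by $\gamma\le1/9$. This raises $n^2C$ by $\gamma\sum_i\nu_i^2/2$, and by Lemma 5 it moves $\lambda$ by distance $O(\gamma n\sqrt C)$. Letting $\gamma$ grow to a small multiple of $1/(n\sqrt C)$ proves (a).

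**Step 2: the case $c_0<C$.** Fix an integer $D\ge\max\{20n^2,1/C\}$. For $\gamma\le1/2$, let $\lambda^\gamma$ consist of $(1-\gamma)\lambda$ and $D$ new labels of intensity $\gamma n/D$ each. Then $C(\lambda^\gamma)\le(1-\gamma)C$. Put
$$b=\sum_x\min\{\lambda_x,\lambda_x^2\},\qquad s=\sum_x\frac{\lambda_xe^{-\lambda_x}}{1+\lambda_x}.$$
We claim that
$$d(\lambda,\lambda^\gamma)\le\frac1{10}+O\left(\gamma\sqrt b+\frac{\gamma b}{\sqrt{1+s}}\right).\tag{3}$$

Draw $Y_x\sim\mathrm{Poi}(\lambda_x)$. Move each point independently, with probability $\gamma$, to a uniformly random new label, leaving $Y'_x$ points at $x$. Except with probability $n^2/D\le1/20$, the moved points receive distinct labels.

Let $\mathcal R$ record the labels with $Y_x\ge2$ together with their counts, and define $\mathcal R'$ likewise from $Y'$. Let
$$Z=\#\{x:Y_x=1\},\qquad X=\sum_{x:Y_x\ge2}\left(Y_x-Y'_x+\mathbf 1\{Y'_x=1\}\right).$$
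The original multiset is a function of $(\mathcal R,Z)$. When the moved labels are distinct, the new multiset is the same function of $(\mathcal R',Z+X)$.

Let $X'$ be a sum of fresh Bernoulli variables with means $\lambda_x/(1+\lambda_x)$, one for each $x$ with $Y_x\ge2>Y'_x$. Condition on $\mathcal R$ and on $Y'_x$ for the labels in $\mathcal R$. Then $Z$ is a sum of independent Bernoulli variables with means $\lambda_x/(1+\lambda_x)$ over the other labels. Thus $(\mathcal R',Z+X')$ is generated from $\mathcal R'$ by the same rule that generates $(\mathcal R,Z)$ from $\mathcal R$. The distance between these two pairs is at most $\mathrm{TV}(\mathcal R,\mathcal R')$.

Consider $Y\sim\mathrm{Poi}(u)$ with the outcomes $0$ and $1$ merged. Its Fisher information in $\log u$ is at most $u$. For $u\le1$ it is also at most $\mathbb E[(Y-u)^2\mathbf 1\{Y\ge2\}]+u^4\le3u^2$. By (T1), $\mathrm{TV}(\mathcal R,\mathcal R')\lesssim\gamma\sqrt b$.

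It remains to replace $X'$ by $X$. We have
$$\mathbb E|X-X'|\le2\sum_x\mathbb E\left[(Y_x-Y'_x)\mathbf 1\{Y_x\ge2\}\right]=2\gamma\sum_x\lambda_x(1-e^{-\lambda_x})\le2\gamma b.$$
This proves (3) if $s\le20$. Suppose $s>20$. The conditional variance of $Z$ is $v=\sum_{x:Y_x\le1}\lambda_x/(1+\lambda_x)^2$, which has mean $s$ and variance at most $s/4$. So $v\ge s/2$ except with probability $1/20$. Under the conditioning, $Z$ is independent of $(X,X')$. By (T3), the replacement costs at most $1/20+O(\gamma b/\sqrt s)$ in total variation. This proves (3).

Following the path $\lambda^\gamma$ now gives
$$\varepsilon\gtrsim C\min\left\{1,\ b^{-1/2},\ \sqrt{1+s}/b\right\}.$$
Here $b\le\min\{n,n^2C\}$, and Jensen's inequality gives $s\ge\sum_x\lambda_xe^{-2\lambda_x}\ge ne^{-2nC}$. If $nC\le1$, the minimum is $\gtrsim1/(n\sqrt C)$, which is (a). If $nC>1$, it is $\gtrsim(1+\sqrt ne^{-nC})/n$, which is (b).

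In case (a), $\Delta^2\gtrsim n^2\bar C\ge\max\{1/4,n\mu\}$, and $n\mu\ge\mu^2$. In case (b), $\max\{1,\mu\}\le nC\le2\mu$. So we have proved everything except $\Delta^2\gtrsim W$.

**Step 3: the term $W$.** First, $\varepsilon\gtrsim p_1/n$. This is immediate in case (a). In case (b) we have $p_1>1/n$. Moving mass $t\le1/(8n)$ from label $1$ to a new label moves $\lambda$ by distance at most $nt\le1/8$, and lowers $C$ by $2t(p_1-t)\ge tp_1$.

Next, for $|t|\le1/p_1$ define the *tilt* $q_x=p_x(1+t(p_x-C))$. It is a distribution, and $C(q)-C=2tV+t^2\sum_xp_x^2(p_x-C)^2$. Hence
$$\chi^2(q\|p)=t^2V,\qquad|C(q)-C-2tV|\le|t|V.\tag{4}$$
Tilting toward $c_0$ and using (1) gives $\varepsilon\ge\min\{V/p_1,\sqrt{V/n}/8\}$. Since $p_1\lesssim n\varepsilon$, either alternative implies $V\lesssim n\varepsilon^2$. Therefore $W=n^3(V+\varepsilon^2)\lesssim\Delta^2$. ∎

### A.3 The selected set

Fix a round $n$ and let $\lambda=np$. For a set $S$ of labels, define
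$$W(S)=\sum_{x\notin S}\lambda_x(\lambda_x-\mu)^2.$$

**Lemma 2.** *Let $\mu\ge1$. With probability at least $1-32e^{-\ell/8}$, the vector $(\lambda_x)_{x\in A}$ is flat, $|A|\le8n$, and*
$$\sum_{x\notin A}\lambda_x(\lambda_x+\mu)\lesssim\kappa^{-2}W(A)+n\mu e^{-8\mu}.\tag{5}$$

The right side of (5) involves only labels outside $A$. This matters because the masses inside $A$ will later be replaced by a witness.

*Proof.* Write $h_x=h(\lambda_x)$ and $\xi_x=\sqrt{M_x}-\sqrt{K\lambda_x}$. Then $\ell(h(M_x/K)-h_x)^2\le\xi_x^2/16$, so
$$e^{\ell h_x^2}\le\tfrac12\left(w_x+e^{\xi_x^2/4}\right),\qquad w_x\le e^{8\ell h_x^2}e^{\xi_x^2/2}.\tag{6}$$
Call $x$ *central* if $h_x\le1/8$. Central labels have $\mu/2\le\lambda_x\le2\mu$, so there are at most $2/c_0$ of them. By (6) and (T2), their total weight has mean at most $6e^{\ell/8}/c_0$.

The indicator that $x$ is a candidate is at most $4M_x/(K\mu)$. By (T2), the sum of $e^{\xi_x^2/4}$ over candidates therefore has mean at most $20/c_0$. By Markov's inequality, except with probability $32e^{-\ell/8}$,
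$$\sum_{x\text{ central}}w_x\le\beta/2,\qquad\sum_{x\text{ candidate}}e^{\xi_x^2/4}\le\beta.\tag{7}$$
Assume (7) from now on.

*Flatness.* There are at most $\beta$ candidates, and $w_{(j)}<\beta/j$ for $j>j^*$. So $A_0$ has total weight at most $\beta(1+\log\beta)$. If $A\ne\emptyset$, then (6) and $1/c_0\le\min\{n,4|A|\}$ give
$$\sum_{x\in A}e^{\ell h_x^2}\le4|A|e^{\ell/4}(1+\log n+\ell)\le|A|e^{\ell/2}.$$
Flatness implies that at least half of $A$ has $h_x\le1$, and hence $\lambda_x\ge1/4$. Thus $|A|\le8n$.

*Inequality (5) for $A_0$.* Every noncentral label satisfies
$$\lambda_x(\lambda_x+\mu)\le64\kappa^{-2}\lambda_x(\lambda_x-\mu)^2.\tag{8}$$
Every central label contributes at most $6\mu^2$ to the left side of (5). Since $\mu^2/c_0=n\mu$, it suffices to show that the number of central labels outside $A_0$ is
$$O\left(\frac{W(A_0)}{\kappa^2\mu^2}+\frac{e^{-8\mu}}{c_0}\right).$$

A central label that is not a candidate has $w_x\ge e^{4\ell\mu}$. By (7), there are at most $\beta e^{-4\ell\mu}\le e^{-8\mu}/c_0$ such labels.

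Each discarded candidate has weight at least $\beta/j^*$, so by (7) at most half of them are central. It is therefore enough to count the discarded noncentral labels. By (8), those with $\lambda_x\ge\mu/16$ number $O(W(A_0)/(\kappa^2\mu^2))$. Those with $\lambda_x<\mu/16$ have $\xi_x^2/4\ge K\mu/64\ge\ell\mu$, so by (7) they number at most $\beta e^{-\ell\mu}\le e^{-8\mu}/c_0$. This proves (5) for $A_0$.

*The case $|A_0|<1/(4c_0)$.* Here $A=\emptyset$. The central labels in $A_0$ have total intensity at most $n/2$, and contribute at most $3n\mu/2$ to the left side of (5). All other labels together contribute at least $n\mu/2$, so it suffices to bound their contribution. This is done by (8) and by (5) for $A_0$. ∎

### A.4 Flat vectors

The next lemma says that the mixture of a flat vector can be estimated accurately, and that it nearly determines the law of the unlabeled counts.

**Lemma 3.** *Let $\mu\ge1$ and $T\ge2$. Let $(\lambda_x)_{x\in A}$ be any flat vector with $1\le m=|A|\le8n$, and put $\omega=\kappa+1/T+e^{-\ell/4}$.*

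1. *If $Y_x\sim\mathrm{Poi}(T\lambda_x)$ independently and $\hat P=m^{-1}\sum_x\mathrm{Bin}(Y_x,1/T)$, then $m\,\mathbb E H^2(\hat P,P_\lambda)\lesssim\omega$.*
2. *Independent $\mathrm{Poi}(\lambda_x)$ counts, listed in uniformly random order, are within total variation distance $O(\sqrt\omega)$ of $P_\lambda^{\otimes m}$.*

*Proof.* Write $P_x=\mathrm{Poi}(\lambda_x)$ and $h_x=h(\lambda_x)$. For $0\le\rho\le1/2$, define
$$f_\rho(u,j)=\Pr[\mathrm{Bin}(j,\rho)+\mathrm{Poi}((1-\rho)u)=j],$$
where the two summands are independent, and define $I_\rho$ by
$$1+I_\rho=\sum_{x\in A}\sum_{j\ge0}\frac{P_x(j)}{mP_\lambda(j)}f_\rho(\lambda_x,j).\tag{9}$$
We will show that
$$I_\rho\lesssim\kappa+\rho+e^{-\ell/4}.\tag{10}$$

This implies the lemma. Since $I_0=m^{-1}\sum_x\chi^2(P_x\|P_\lambda)$, part 2 follows from (T4). For part 1, take $\rho=1/T$. The random variable $\mathrm{Bin}(Y_x,\rho)(j)$ has mean $P_x(j)$. Its second moment is the probability that two independent thinnings of $Y_x$ both equal $j$. Given that the first equals $j$, we have $Y_x-j\sim\mathrm{Poi}((T-1)\lambda_x)$, so this probability is $P_x(j)f_\rho(\lambda_x,j)$. Hence
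$$m\,\mathbb EH^2(\hat P,P_\lambda)\le m\,\mathbb E\chi^2(\hat P\|P_\lambda)=I_\rho-I_0\le I_\rho.$$

To prove (10), define for $s\ge0$
$$F_s(j)=(1-\rho)f_\rho(s^2,j)=\sum_{i\le j}\mathrm{Poi}((1-\rho)s^2)(i)\binom ji(1-\rho)^{i+1}\rho^{j-i}.$$
This is the law of $J=G_0+\sum_{t=1}^{\Pi}(1+G_t)$, where $\Pi\sim\mathrm{Poi}((1-\rho)s^2)$ and the $G_t$ are independent with $\Pr[G_t=g]=(1-\rho)\rho^g$. We need two properties of this law.

First, its Fisher information in $s$ is at most that of $\Pi$, which is at most $4$. By Cauchy–Schwarz, every set $\mathcal J$ of integers satisfies
$$\sum_{j\in\mathcal J}|\partial_sF_s(j)|\le2\sqrt{F_s(\mathcal J)}.\tag{11}$$
Second, $J$ has mean $s^2+O(1)$, and its second and fourth cumulants are $O(1+s^2)$. Thus $\mathbb E(J-s^2)^4\lesssim(1+s)^4$. For $v\ge1/2$, the event $|\sqrt J-s|\ge v$ implies $|J-s^2|\gtrsim v(1+s)$, so
$$\Pr\left[|\sqrt J-s|\ge v\right]\lesssim v^{-4}.\tag{12}$$

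Put $g_j=\max\{1,|\sqrt j-\sqrt\mu|\}$. We split the sum (9) into two parts.

*Terms with $h_x\le g_j$.* For each $j$, the coefficients $P_x(j)/(mP_\lambda(j))$ sum to one over $x$. So these terms total at most $(1-\rho)^{-1}$ times
$$\sum_j\ \sup_{s\ge0:\,|s-\sqrt\mu|\le\kappa g_j}F_s(j)\ \le\ 1+\int_0^\infty\sum_{j:\,\kappa g_j\ge|s-\sqrt\mu|}|\partial_sF_s(j)|\,ds.$$
Write $|s-\sqrt\mu|=\kappa v$. If $v\le1$, the integrand is at most $2$ by (11). If $v>1$, every $j$ in the inner sum has $|\sqrt j-s|\ge v-\kappa v\ge v/2$, so the integrand is $O(v^{-2})$ by (11) and (12). The integral is therefore $O(\kappa)$, and these terms total at most $1+O(\kappa+\rho)$.

*Terms with $h_x>g_j$.* By flatness, at least half of the entries $u$ of the vector satisfy $h(u)\le1$. For such an entry, $u\ge1/4$ and $v:=|\sqrt j-\sqrt u|\le2h_x$. The Poisson probability of $j$ is largest when the mean is $j$, so
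$$\log\frac{P_x(j)}{\mathrm{Poi}(u)(j)}\le j\log\frac ju-j+u.$$
If $j\le4u$, the right side is at most $(j-u)^2/u\le9v^2$. Otherwise $j\le4v^2$, and it is at most $4v^2\log(16v^2)$. Flatness also gives $h_x^2\le1+\log(8n)$. So in both cases the right side is $O(h_x^2L(n))$, which is at most $\ell h_x^2/4$ for large $\ell_0$.

Hence $P_x(j)/P_\lambda(j)\le2e^{\ell h_x^2/4}$. Since $\sum_jf_\rho(\lambda_x,j)\le2$, these terms total at most
$$\frac4m\sum_{x:h_x>1}e^{\ell h_x^2/4}\le\frac{4e^{-3\ell/4}}m\sum_{x\in A}e^{\ell h_x^2}\le4e^{-\ell/4}.$$
This proves (10). ∎

### A.5 The remaining labels

**Lemma 4.** *There is an absolute constant $r$ such that the following holds for every fixed $A$ and every $T\ge1$. Let*
$$B=\sum_{x\notin A}(\lambda_x^2-2\mu\lambda_x),\qquad\sigma^2=\frac{4W(A)}T+\frac2{T^2}\sum_{x\notin A}\lambda_x^2.$$
*With probability at least $0.98$, the interval $\mathcal I$ contains $B$ and has length $O(\sigma+z)$.*

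*Proof.* Let $\Lambda=T\lambda_x$ and $Y\sim\mathrm{Poi}(\Lambda)$. The contribution of $x$ to $B_t-B$ is distributed as
$$\frac{2(\lambda_x-\mu)}T(Y-\Lambda)+\frac1{T^2}\left((Y-\Lambda)^2-Y\right).$$
The variables $Y-\Lambda$ and $(Y-\Lambda)^2-Y$ are centered and uncorrelated. Their variances are $\Lambda$ and $2\Lambda^2$, and their fourth moments are $O(\Lambda+\Lambda^2)$ and $O(\Lambda^2+\Lambda^4)$. In particular, $B_t$ has mean $B$ and variance $\sigma^2$.

Let $\sigma_x^2$ be the variance of the contribution of $x$. If $\Lambda\ge1$, its fourth moment is $O(\sigma_x^4)$. If $\Lambda<1$, both coefficients are at most $z$ in absolute value, so its fourth moment is $O(z^2\sigma_x^2)$. By independence,
$$\mathbb E(B_t-B)^4\lesssim\sigma^4+z^2\sigma^2.$$

If $\sigma\le z/10$, then $B\in\mathcal I$ with probability at least $0.99$ by Chebyshev's inequality. Otherwise $\mathbb E(B_t-B)^4\lesssim\sigma^4$. By Hölder's inequality, any nonconstant centered variable $X$ satisfies
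$$\Pr[X>0]\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}.$$
So $B_t$ falls on each side of $B$ with probability at least an absolute constant, and a constant $r$ ensures $\Pr[B\in\mathcal I]\ge0.99$. Finally, $\max_t|B_t-B|\le10\sqrt r\,\sigma$ with probability at least $0.99$. ∎

### A.6 Completing the proof

Say that selection *succeeds* if $\mu<1$ or the conclusions of Lemma 2 hold.

**Proposition 2.** *The constants can be chosen so that the following holds conditional on any successful selection. If $p$ is null, each vote is to reject with probability at most $0.1$. If $p$ is not null and $n\ge20n^*$, each vote is to reject with probability at least $0.9$.*

*Proof.* Take $r$ from Lemma 4. We choose, in order, $\eta\le1/32$ small, $\kappa$ small, $T$ large and $\ell_0$ large. We require the two bounds in Lemma 3 to be at most $\eta^2/100$ and $\eta$, respectively. One further requirement appears at the end of the proof.

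With probability at least $0.97$, the conclusion of Lemma 4 holds and, if $A\neq\emptyset$, so does $|A|H^2(\hat P,P_\lambda)\le\eta^2$. Assume this event. If $p$ is null, then $(\lambda_x)_{x\in A}$ is a witness, which proves the first claim.

Now let $n\ge20n^*$, and suppose that a witness exists. Extend it to a vector $\lambda'$ by setting $\lambda'_x=\lambda_x$ outside $A$. If $A=\emptyset$, then $\lambda'=\lambda$. Otherwise, with $m=|A|$,
$$\mathrm{TV}(P_\lambda^{\otimes m},P_{\lambda'}^{\otimes m})\le\sqrt m\,H(P_\lambda,P_{\lambda'})\le2\eta.$$
Applying part 2 of Lemma 3 to both flat vectors gives $d(\lambda,\lambda')\le4\eta\le1/8$. By Lemma 1 and the triangle inequality, $\lambda'$ is $1/8$-separated.

Put $n'=|\lambda'|$, $\mu'=n'c_0$ and $\Delta'=n'^2|C(\lambda')-c_0|$. By (2) and $n\ge40$, we have $n/2\le n'\le2n$ and $(n'-n)^2\lesssim\eta n$. Hence
$$W(A)\le\sum_x\lambda'_x(\lambda'_x-\mu)^2\le2\sum_x\lambda'_x(\lambda'_x-\mu')^2+O(\mu^2).$$
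Proposition 1, applied to $\lambda'$, therefore gives
$$\Delta'^2\gtrsim1+\mu^2+W(A)+n\mu e^{-8\mu}.\tag{13}$$
It follows that $\sigma\lesssim\Delta'/(\kappa\sqrt T)$. For $\mu\ge1$, this is a consequence of (5) and (13). For $\mu<1$, we have $\lambda'=\lambda$, and (13) gives $\sum_x\lambda_x^2\le n\mu+\Delta'\lesssim\Delta'^2$.

On the other hand,
$$B+n\mu+\sum_{x\in A}(\lambda_x'^2-2\mu\lambda'_x)=n'^2(C(\lambda')-c_0)+c_0(n'-n)^2.$$
The left side is the difference of two points of $\mathcal I$. Using (13) again,
$$\Delta'\lesssim\sigma+z+\eta\mu\lesssim\left(\frac1{\kappa\sqrt T}+\eta\right)\Delta'.$$
Since $\Delta'>0$, this is a contradiction once $\eta$ and $1/(\kappa\sqrt T)$ are small enough. So there is no witness. ∎

The constants are now fixed. Consider the round with $n=2^i$. Call it *erroneous* if it rejects a null $p$, or if it fails to reject a non-null $p$ although $n\ge20n^*$. By Lemma 2, Proposition 2 and Hoeffding's inequality, this has probability at most
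$$33e^{-\ell/8}=33\left(\frac{\delta}{\log(2^i+20)}\right)^{\ell_0/8}\le\frac\delta{4i^2}.$$
Summing over $i$ shows that the test has level $\delta$.

Let $i_0$ be the least $i$ with $2^i\ge20n^*$. The test stops by round $i_0$ with probability at least $1-\delta/4$. The number of samples scheduled through that round is Poisson with mean $\Theta(n^*(L(n^*)+\log\frac1\delta))$. This mean is at least $\ell_0\log\frac1\delta$, so the number exceeds twice its mean with probability at most $\delta/2$. This proves the high-probability bound.

Round $i_0+j$ is reached with probability at most $12^{-j}$, and the mean cost grows by a factor of at most $4$ per round. This proves the bound in expectation. ∎

## B Proof of Theorem 2

Fix a null $q$ with $V_q:=\sum_xq_x(q_x-c_0)^2>0$. For example, mix a uniform distribution on more than $1/c_0$ labels with a point mass on one of them. For large $i$, let $p^i$ be the tilt of $q$ with parameter $t_i=e^{-i^2}$, and let
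$$n_i=\left\lfloor\frac{\log i}{4t_i^2V_q}\right\rfloor.$$
By (4), $\mathrm{KL}(p^i\|q)\le t_i^2V_q$ and $t_iV_q\le C(p^i)-c_0\le3t_iV_q$.

Suppose that $\Pr_{p^i}[N\le n_i]\ge2/3$ for all large $i$. Since $n_{i-1}t_i^2\to0$, Pinsker's inequality gives $\Pr_{p^i}[N\le n_{i-1}]\le1/3+o(1)$. So for large $i$, the event $E_i=\{n_{i-1}<N\le n_i\}$ has probability at least $1/4$ under $p^i$. By data processing,
$$\tfrac14\log i\ge n_i\,\mathrm{KL}(p^i\|q)\ge\tfrac14\log\frac1{\Pr_q[E_i]}-\log2.$$
Thus $\Pr_q[E_i]\ge1/(16i)$. This is impossible, because the events $E_i$ are disjoint.

Hence $\Pr_{p^i}[N>n_i]>1/3$ for infinitely many $i$. We now apply Theorem 3, whose proof does not use the present theorem. Since $p^i\to q$, it gives $n^*(p^i,c_0)\to\infty$, and $n^*(p^i,c_0)\lesssim1/(t_i^2V_q)$ for large $i$. Therefore $n^*L(n^*)\lesssim n_i$ for large $i$. ∎

## C Proof of Theorem 3

**Upper bound on $n^*$.** Form the interval $\mathcal I$ once, with $A=\emptyset$ and $T=1$, and reject if $-n\mu\notin\mathcal I$. Here
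$$B+n\mu=n^2(C(p)-c_0),\qquad\sigma^2=4n^3(V+\varepsilon^2)+2n^2C(p).$$
By Lemma 4, this test has level $0.02$.

Take $n=R\,n_{\rm est}$ with $R\ge1$. Since $\varepsilon\le\bar C$, we have $n_{\rm est}\ge1$ and $n\sqrt{\bar C}\ge\max\{1,\mu\}$. It follows that $\sigma+z\lesssim n^2\varepsilon/\sqrt R$. For a large constant $R$, the test rejects every relabeling of $p$ with probability at least $0.98$. It uses at most $100rn$ samples with probability at least $0.99$. The Observation in Section 3 gives $n^*\lesssim n_{\rm est}$.

**Lower bounds on $n^*$.** Take $n=20n^*$ and apply Lemma 1 and Proposition 1. From $\Delta^2\gtrsim W\ge n^3V$ we get $V/\varepsilon^2\lesssim n$.

If $c_0>C(p)$, then $\Delta^2\gtrsim n\mu=n^2\bar C$, and so $n_{\rm est}\lesssim n$.

In general, $n^2\bar C\le n\mu+\Delta$ and $\Delta\lesssim\Delta^2$. If $\mu\le1$, then $n\mu\lesssim\Delta^2$. If $\mu>1$, then $n\mu\le n\mu^2\lesssim n\Delta^2$. So $n^2\bar C\lesssim n\Delta^2$ in both cases, which says that $\sqrt{\bar C}/\varepsilon\lesssim n^{3/2}$.

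**The die.** Here $V=0$ and $\varepsilon=\Theta(k^{-2})$, so $n_{\rm est}=\Theta(k^{3/2})$. This settles the case $c_0=1/(k-1)$.

Let $c_0=1/(k+1)$. Draw a batch of $\lceil k\log(10k)\rceil$ samples and then a batch of $10(k+1)$ samples. Reject if the first batch has at most $k$ distinct labels and the second has no new label. Under $p$, the first batch contains every label with probability at least $0.9$, and then the test rejects. Under a null $q$, every set $S$ of at most $k$ labels satisfies $q(S)^2\le kC(q)=k/(k+1)$, so the test rejects with probability at most $e^{-5}$. Hence $n^*=O(k\log k)$.

Conversely, take $n=20n^*=\mu(k+1)$. Then $\Delta\le2\mu^2$, and Proposition 1 gives $\mu^4\gtrsim1+k\mu^2e^{-4\mu}$. Therefore $\mu\gtrsim\log k$, and $n^*=\Omega(k\log k)$. ∎

## D Technical tools

**(T1) Hellinger distance.** We use the standard inequalities $H^2/2\le\mathrm{TV}\le H$ and $H^2\le\chi^2$, and the subadditivity of $H^2$ over products. Also,
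$$H^2(\mathrm{Poi}(u),\mathrm{Poi}(u'))=2-2e^{-(\sqrt u-\sqrt{u'})^2/2}\le\left(\sqrt u-\sqrt{u'}\right)^2.$$
A smooth family with Fisher information at most $F$ on $[a,b]$ satisfies $H^2(P_a,P_b)\le F(b-a)^2/4$.

**(T2) Poisson square roots.** If $M\sim\mathrm{Poi}(\Lambda)$ and $\xi=\sqrt M-\sqrt\Lambda$, then
$$\mathbb Ee^{\xi^2/2}\le3\qquad\text{and}\qquad\mathbb E\left[Me^{\xi^2/4}\right]\le5\Lambda.$$
Indeed, the Chernoff exponent $a\log(a/\Lambda)-a+\Lambda$ is at least $(\sqrt a-\sqrt\Lambda)^2$, so $\Pr[|\xi|\ge t]\le2e^{-t^2}$. Integrating gives the first bound. The second follows from $\mathbb E[Mg(M)]=\Lambda\,\mathbb Eg(M+1)$ and $(\sqrt{M+1}-\sqrt\Lambda)^2\le2\xi^2+2$.

**(T3) Bernoulli sums.** A sum $Z$ of independent Bernoulli variables with variance $v>0$ is unimodal, and its largest atom is $O(v^{-1/2})$. Hence $\mathrm{TV}(Z,Z+j)\lesssim|j|/\sqrt v$ for every integer $j$.

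**(T4) Permutation mixtures.** Let $P_1,\dots,P_m$ have average $\bar P$, and let $\mathbb P$ be the law of independent draws from them, listed in uniformly random order. The matrix with entries $m^{-1}\sum_jP_x(j)P_y(j)/\bar P(j)$ is positive semidefinite and doubly stochastic. If its eigenvalues are $1=s_1>s_2\ge\dots\ge s_m$, then Han and Niles-Weed (2024; stated in their Section 1.2) prove that
$$1+\chi^2(\mathbb P\,\|\,\bar P^{\otimes m})\le\prod_{i\ge2}(1-s_i)^{-1}.$$
Taking the trace shows that $\sum_{i\ge2}s_i$ equals $I:=m^{-1}\sum_x\chi^2(P_x\|\bar P)$. So $\chi^2(\mathbb P\|\bar P^{\otimes m})\le I/(1-I)$ when $I<1$, and in all cases $\mathrm{TV}(\mathbb P,\bar P^{\otimes m})\lesssim\sqrt I$.

**Lemma 5.** *Let $R_u$ be the law of two independent Poisson counts with means $\frac\nu2(1\pm\sqrt u)$, listed in random order. If $0\le u\le u'\le1/4$, then*
$$H^2(R_u,R_{u'})\lesssim\nu^2(u'-u)^2.$$

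*Proof.* If $\nu u'\ge1$, then (T1) gives
$$H^2(R_u,R_{u'})\lesssim\nu\left(\sqrt{u'}-\sqrt u\right)^2\le\frac{\nu(u'-u)^2}{u'}\le\nu^2(u'-u)^2.$$
Suppose $\nu u'<1$. By the AM–GM inequality, the density of $R_u$ with respect to $R_0$ satisfies
$$\psi_u(a,b)=\tfrac12\sum_\pm(1\pm\sqrt u)^a(1\mp\sqrt u)^b\ge(1-u)^{(a+b)/2}.$$
Put $\nu'=\nu/\sqrt{1-u}$, and let $\mathbb E'$ denote expectation over independent $a,b\sim\mathrm{Poi}(\nu'/2)$. The Poisson generating function gives $\mathbb E'[\psi_v\psi_{v'}]=\cosh(\nu'\sqrt{vv'})$. Therefore
$$\chi^2(R_{u'}\|R_u)\le e^{\nu'-\nu}\,\mathbb E'(\psi_{u'}-\psi_u)^2=e^{\nu'-\nu}\sum_{j\ge1}\frac{\nu'^{2j}(u'^j-u^j)^2}{(2j)!}.$$
Now $\nu'-\nu\le\nu u\le1$, $\nu'u'\le2$ and $u'^j-u^j\le ju'^{j-1}(u'-u)$. So the right side is $O(\nu^2(u'-u)^2)$. ∎
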